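\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\msg}{\mathrm{msg}}

\title{Tight Lower Bounds for Interpolation Mechanisms\\ with Adaptive Item Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpolation mechanism for a combinatorial auction uses a non-truthful first phase to select a truthful mechanism for the second phase. Braverman, Mao and Weinberg proved that if the second phase posts non-adaptive prices on the $m$ items, then $m^{1-\epsilon}$ first-phase bits per buyer leave an approximation ratio of $\Omega(\log m/\log\log m)$. They asked whether adaptive prices and $O(\log m)$ bits can give a constant price of anarchy.

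We show that they cannot. Let the first phase use $m^{1-\epsilon}$ bits per buyer, and let the second phase visit each buyer once, choosing the order and the item prices adaptively. If the seller observes only purchases, the $\Omega(\log m/\log\log m)$ bound for additive buyers persists, and it is tight for integer values up to $m$. Our main result is that even if the seller learns the entire valuation of every buyer who has left, the ratio for XOS buyers is $\Omega(\log\log m)$. This remains true if the seller may auction the grand bundle instead, and it then matches the recent $O(\log\log m)$-approximation of Rubinstein and Singla. In both models a constant ratio requires $\Omega(m)$ first-phase bits per buyer. The lower bounds allow randomization, and they apply to the price of anarchy and the price of stability when the second phase is played truthfully.
\end{abstract}

\section{Introduction}

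The seller in a combinatorial auction divides $m$ items among $n$ buyers. Buyer $i$ privately knows her value $v_i(S)$ for every bundle $S$, and the seller looks for disjoint bundles $S_1,\ldots,S_n$ of large welfare $\sum_i v_i(S_i)$. One of the simplest ways to proceed is to post prices: the buyers come one at a time, see a price on each unsold item, and take the bundle they like best.

Posted prices drive a long line of truthful mechanisms for XOS buyers.\footnote{A valuation is XOS if it is a maximum of nonnegative additive functions, called its clauses. Sums of XOS valuations are XOS, and XOS valuations are subadditive.} The approximation ratio has fallen from $O(\log^2 m)$~\cite{DNS06} to $O(\log m)$~\cite{KV12}, $O(\sqrt{\log m})$~\cite{Dob16}, $O((\log\log m)^3)$~\cite{AS19}, $O((\log\log m)^2)$~\cite{AKS21}, and most recently $O(\log\log m)$~\cite{RS26}. These mechanisms learn prices from some buyers and offer them to others. Learning is the obstacle: if the valuations are independent with known distributions, item prices give a $2$-approximation~\cite{FGL15}.

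One may hope to remove this obstacle by letting the buyers speak first. In the single-bid auction of Devanur et al.~\cite{DMSW15}, each buyer submits one number, and these numbers fix the order and the prices. The bids are not truthful, but there are so few possible bids that no-regret learning is efficient, and the price of anarchy for subadditive buyers is $O(\log m)$. Braverman, Mao and Weinberg~\cite{BMW16} abstracted this design into \emph{interpolation mechanisms}, in which an arbitrary first phase selects a truthful second phase. They showed that the single-bid auction is nearly optimal in a large class. If the second phase posts \emph{non-adaptive} item prices and the first uses $m^{1-\epsilon}$ bits per buyer, then the approximation ratio is $\Omega(\log m/\log\log m)$, already for additive buyers~\cite[Section~4]{BMW16}.

They left open whether \emph{adaptive} posted prices, after a first phase of $O(\log m)$ bits per buyer, can have a constant price of anarchy. The question has two readings. In their description of the class, prices react to which items have been sold. But their example of a mechanism in the class is Dynkin's secretary algorithm~\cite{Dyn63}, which gives a constant ratio for additive buyers by using the \emph{values} of earlier buyers. We keep the word \emph{adaptive} for the first reading, and we call a mechanism \emph{informed} if it learns the whole valuation of each buyer as she leaves. The answer is negative under both readings.

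\subsection{Our Results}

Let $C\geq 1$ be the number of bits that each buyer may send in the first phase. Asymptotic bounds refer to the worst case over the number of buyers. We place no computational restriction on the seller, who may also randomize.

\paragraph{Adaptive Posted-Price Mechanisms.} In Section~\ref{sec:adaptive} we prove a lower bound of
\[
\Omega\!\left(\frac{\log (m/C)}{\log\log (m/C)}\right)
\]
for additive buyers with item values in $\{1,\ldots,m\}$. For $C=m^{1-\epsilon}$, this is the theorem of~\cite{BMW16} without the assumption of non-adaptivity. For such buyers we also give a matching non-adaptive upper bound whenever $2\lceil\log m\rceil\leq C\leq m/\log m$. In this range, reacting to sales improves the best ratio by at most a constant factor.

\paragraph{Informed Posted-Price Mechanisms.} Our main theorem, in Section~\ref{sec:informed}, is a lower bound of
\[
\Omega(\log\log (m/C))
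\]
for XOS buyers, and hence for subadditive buyers. It holds even if the seller may run a grand-bundle auction in place of posting prices. The $O(\log\log m)$-approximation of Rubinstein and Singla~\cite{RS26} lies in this class and has no first phase. So their ratio is optimal for the class, and $m^{1-\epsilon}$ bits of non-truthful communication per buyer do not improve it. Assadi, Kesselheim and Singla~\cite[Section~6]{AKS21} had suggested that $\log\log m$ is the limit of price learning. Our theorem confirms this for sequential item pricing with XOS buyers.

\paragraph{Price of Anarchy and Price of Stability.} Both lower bounds hold even if the first-phase transcript is chosen by someone who knows all valuations and wishes to maximize welfare. They therefore apply to every equilibrium in which the second phase is played truthfully. In particular, a constant price of anarchy or stability needs $C=\Omega(m)$, exponentially more than the question of~\cite{BMW16} allows.

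\paragraph{Techniques and Their Sources.} As in~\cite{BMW16}, we dispose of the first phase by taking many independent copies of a hard instance and counting transcripts. Adaptivity makes the outcomes of the copies dependent. We deal with this by the argument behind product theorems for decision trees, due to Nisan, Rudich and Saks~\cite{NRS94} and, in martingale form, Drucker~\cite{Dru12}. For adaptive mechanisms, the single-item instance of~\cite{BMW16} then suffices.

Most of our work goes into a hard instance for informed mechanisms. Its valuations contain hidden messages, which a buyer decodes merely by maximizing her utility at well-informed prices. The idea that accurate outputs leak the secrets used to compute them is familiar from adaptive data analysis~\cite{HU14}. Trees of price intervals appear in the upper bounds of~\cite{AS19,AKS21}; we use an unbalanced one. Our lower-bound proofs are self-contained.

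\subsection{Discussion and Future Work}

Our results concern second phases that post item prices and visit each buyer once. Bundle prices escape our construction, since a suitable entry fee separates its valuable buyer from the others. They are a natural next candidate for interpolation. The construction also uses XOS valuations, and we do not know whether the bound for informed mechanisms holds for submodular buyers.

Counting transcripts cannot go beyond $C=\Theta(m)$, because $m$ bits per buyer can name an optimal allocation. However, we show that the bound $\log\log(m/C)$ is tight only when it has the order of $\log\log m$. It would be interesting to know the exact trade-off for informed mechanisms when $C$ is closer to $m$.

\section{Preliminaries}\label{sec:prelim}

Valuations are monotone, with $v_i(\emptyset)=0$, and utilities are quasi-linear. We write $\OPT(\vec v)$ for the optimal welfare of the profile $\vec v$. Logarithms are binary, and $a_+=\max\{a,0\}$.

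Given prices $p\in[0,\infty]^m$, buyer $i$ purchases a set $S$ that maximizes $v_i(S)-\sum_{j\in S}p_j$. Among such sets she takes the one with the lexicographically largest indicator vector. Thus an additive buyer takes an item exactly when its price is at most her value, as in~\cite{BMW16}.

\subsection{Interpolation Mechanisms}

\begin{definition}[Posted-Price Mechanisms]
A deterministic posted-price mechanism has $n$ steps. In each step the seller uses the observations so far to choose an unvisited buyer and a price vector, with price $\infty$ on all sold items. The buyer makes her purchase and leaves. In an \emph{adaptive} mechanism the seller observes the purchased set. In an \emph{informed} mechanism the seller then also observes the buyer's entire valuation. A randomized mechanism is a distribution over deterministic ones.
\end{definition}

These mechanisms are truthful, since nothing a buyer reveals affects her own prices. An informed mechanism can use a buyer purely as a sample by offering her infinite prices.

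\begin{definition}[Interpolation Mechanism, after~\cite{BMW16}]
Let $\mathcal C$ be one of the two classes above. A $\mathcal C$ interpolation mechanism with communication $C$ first runs a protocol in which each buyer sends at most $C$ bits. The transcript and the seller's coins determine a deterministic mechanism in $\mathcal C$, which is run as phase two. We also allow phase two to be a \emph{grand-bundle auction}, by which we mean any truthful mechanism that gives items to at most one buyer.
\end{definition}

For fixed coins there are at most $2^{nC}$ transcripts. Following~\cite{BMW16}, we assume throughout that phase two is played truthfully. The mechanism has \emph{approximation ratio} $\alpha$ if there are phase-one strategies, each depending on the buyer's own valuation, whose expected welfare is at least $\OPT(\vec v)/\alpha$ on every profile. It is \emph{a priori learnable} if phase one is a single simultaneous round and $C=O(\log m)$.

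\subsection{Connection to Price of Anarchy and Stability}

The price of anarchy is the worst case, over profiles, of the ratio between $\OPT$ and the expected welfare of the worst equilibrium. The price of stability uses the best equilibrium instead. One definition lets us bound these together with the approximation ratio.

\begin{definition}
An interpolation mechanism \emph{loses a factor $\alpha$} on a profile $\vec v$ with $\OPT(\vec v)>0$ if
\[
\E_{\text{coins}}\Big[\max_{\text{transcripts}}\ \text{welfare of phase two on }\vec v\,\Big]\leq \OPT(\vec v)/\alpha .
\]
\end{definition}

\begin{observation}\label{obs:poa}
If a mechanism loses a factor $\alpha$ on some profile, then its approximation ratio is at least $\alpha$. So are its price of anarchy and price of stability, for every solution concept that is nonempty on that profile.
\end{observation}

\begin{proof}
However phase one is played, it ends in one of the transcripts in the maximum.
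\end{proof}

\subsection{Removing the First Phase}

The next lemma reduces our task to deterministic mechanisms with no first phase. A \emph{sum} of $N$ profiles places them on disjoint sets of items. Each buyer adds her $N$ valuations, and any remaining items are worthless. The proof is in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
Let $\mathcal C$ be the adaptive or the informed class. Let $\mathcal D$ be a finitely supported distribution over profiles with $n$ buyers and $m_0$ items, such that $0<\OPT\leq H$ always. Suppose that every deterministic mechanism in $\mathcal C$ has expected welfare at most $\mu$ on $\mathcal D$. Let $C\geq1$, let $N\geq nCH/\mu$ be an integer, and let $m\geq Nm_0$. Then every $\mathcal C$ interpolation mechanism for $n$ buyers and $m$ items with communication $C$ loses a factor $\E_{\mathcal D}[\OPT]/(4\mu)$ on some sum of $N$ profiles from the support of $\mathcal D$.
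\end{lemma}

\section{Adaptive Pricing Mechanisms}\label{sec:adaptive}

We start with a seller who sees only what each buyer purchases.

\begin{theorem}\label{thm:adaptive}
Let $n\geq 2$, $C\geq 1$ and $m\geq Cn^{n+1}$. Every adaptive posted-price interpolation mechanism for $n$ buyers and $m$ items with communication $C$ loses a factor $n/16$ on some additive profile with item values in $\{1,\ldots,m\}$. For the largest admissible $n$, this factor is $\Omega(\log(m/C)/\log\log(m/C))$.
\end{theorem}

\begin{proof}
We use the single-item distribution and calculation of~\cite{BMW16}. For each $k\in[n]$, with probability $n^{-k}$, a uniformly random buyer has value $n^{k+1}$ and the others have value $n^k$. With the remaining probability all values are $1$. Then $\E[\OPT]\geq n^2$ and $\OPT\leq H=n^{n+1}$.

While a single item is unsold, an adaptive seller has observed only refusals. So a deterministic mechanism amounts to a fixed order and fixed prices $p_1,\ldots,p_n$. Let $n_k$ be the number of these prices in $(n^k,n^{k+1}]$. In case $k$, the high buyer can win only at one of those $n_k$ positions, or at the first position whose price is at most $n^k$. The expected welfare is therefore at most
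\[
1+\sum_{k=1}^n n^{-k}\Big(n^k+n^{k+1}\,\frac{n_k+1}{n}\Big)=1+2n+\sum_k n_k\leq 4n .
\]
Apply Lemma~\ref{lem:product} with $m_0=1$, $\mu=4n$ and $N=m$.
\end{proof}

Appendix~\ref{app:upper} shows that this bound on the approximation ratio is tight for $2\lceil\log m\rceil\leq C\leq m/\log m$.

\begin{corollary}
For additive buyers, every a priori learnable adaptive posted-price interpolation mechanism has price of anarchy and price of stability $\Omega(\log m/\log\log m)$, under any solution concept that always exists.
\end{corollary}

\section{Informed Pricing Mechanisms}\label{sec:informed}

We now let the seller read the valuation of every buyer who has left. This is our main result.

\begin{theorem}\label{thm:informed}
There is a constant $n_0$ such that the following holds for all $n\geq n_0$, $C\geq 1$ and $m\geq C\cdot 2^{2^{8n}}$. Every informed posted-price interpolation mechanism for $n$ buyers and $m$ items with communication $C$ loses a factor $n/24$ on some XOS profile. For the largest admissible $n$, this factor is $\Omega(\log\log(m/C))$.
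\end{theorem}

\noindent\textbf{Proof overview:} Almost all of the welfare belongs to one \emph{large} buyer, whose identity is random. She wants one block of items at each of $2^{5n}$ price levels. The other buyers are \emph{small}. We arrange that whenever the large buyer could afford a fraction of her blocks, a small buyer in her place would buy a comparable fraction. Items are sold only once, so the seller has in effect $O(1)$ attempts to find the large buyer among $n$ candidates.

The levels are organized in a tree, and each departed buyer tells the seller one more step down this tree. The next small buyer must stay one step ahead of whatever knowledge the prices use. Her valuation therefore contains the deeper steps in hidden form. Each bit is represented by two groups of items, associated with a node and its parent. Prices that treat the two nodes differently make one group cheaper, and this leads her to the correct bit.

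The seller could try to decode a departed valuation in the same way, again and again. To prevent this, we build many \emph{cells}, of which the large buyer cares about one. A small buyer reads prices in cells that she knows to be irrelevant, and what she decodes concerns a neighboring cell. Before she arrives, the seller cannot tell these cells apart. After she leaves, her valuation is worth only one step.

\subsection{Construction}

Throughout, $n$ is sufficiently large. Set
\[
L=5n,\qquad q=2^{13n},\qquad \lambda=2^{8n},\qquad \delta=n^{-3},\qquad R_n=2^{30n},\qquad R_d=R_{d+1}^4\quad(0\leq d<n),
\]
and let $c=R_0$ and $B=c^{2^L}$. Then $\log B=30n\cdot 2^{7n}$, and
\begin{equation}\label{eq:sizes}
n^2q^nR_1\leq c\leq B,\qquad B^2\leq 2^\lambda .
\end{equation}

\paragraph{The tree.} The \emph{levels} are $0,\ldots,2^L-1$. We define a tree of depth $n$ whose nodes are intervals of levels. The root, at depth $0$, contains all levels. A node of size $2^a>1$ splits, from left to right, into children of sizes $2^{a-1},2^{a-2},\ldots,1$ and one last child of size $1$. A node of size $1$ has a single child, a copy of itself. Let $[\ell]_d$ be the node of depth $d$ that contains level $\ell$.

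The node $[\ell]_d$ is determined by the positions of the first $d$ zeros in the $L$-bit expansion of $\ell$, or of all the zeros if there are fewer. So the number of nodes at any one depth is at most
\begin{equation}\label{eq:nodes}
\sum_{a\leq n}\binom La\leq (5\mathrm{e})^n\leq 2^{4n}.
\end{equation}

Let $\Theta=\{1/B,2/B,4/B,\ldots,1\}$. For $0\leq\ell\leq 2^L$ put $\theta(\ell)=c^\ell/B\in\Theta$, and for a node $w$ put $\theta(w)=\theta(\min w)$. Note that $\theta$ is nondecreasing along every path from the root.

\paragraph{Tests.} A \emph{test} is a triple $\tau=(w^+,w^-,\gamma)$. Here $\gamma\in\Theta$, and $w^+,w^-$ are, in either order, a node $w$ of depth $d\in\{1,\ldots,n-1\}$ and its parent. We call $d$ the \emph{depth} of the test and $w$ its \emph{lower node}. Its \emph{strength} is $\eta=\min\{1,\gamma/\theta(w)\}$, and it is \emph{strong} if $\gamma\geq\theta(w)$. By~\eqref{eq:nodes} there are at most $2n\cdot 2^{4n}|\Theta|\leq 2^{12n}$ tests.

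\paragraph{Roles.} We define a set of \emph{roles}, each of which has a \emph{home} in the tree.
\begin{itemize}
\item For each level $\ell$ there is one \emph{target}, with home $[\ell]_n$.
\item For each buyer $k$, each test $(w^+,w^-,\gamma)$ of depth $d$, and each position $h\in[\lambda R_{d+1}]$, there are two groups of $R_{d+1}^2$ \emph{probes} belonging to $k$. The \emph{plus group} has home $w^+$ and the \emph{minus group} has home $w^-$.
\end{itemize}
For $1\leq d\leq n$, the targets and the probes of tests of depth at least $d$ together number at most $R_d$. This is clear for $d=n$, and it follows for smaller $d$ from
\[
R_{d+1}+2n\cdot 2^{12n}\lambda R_{d+1}^3\leq R_{d+1}^4 .
\]
In particular there are at most $R_1$ roles, and at most $R_d$ of them have a home of depth at least $d$.

\paragraph{Items.} The items are divided into \emph{cells}, indexed by $e\in[q]^n$. A cell has as many \emph{slots} as there are roles, and a slot is a row of $B$ items. By~\eqref{eq:sizes}, the number $m_0$ of items satisfies $n^2m_0\leq B^2\leq 2^{2^{8n}}$. A \emph{block} is a dyadic interval of a slot. For an item $x$ and $\gamma\in\Theta$, let $\blk(x,\gamma)$ be the block of size $1/\gamma$ that contains $x$.

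A cell has fewer than $2BR_1\leq 2^\lambda$ blocks. We give them distinct $\lambda$-bit names, and the remaining $\lambda$-bit strings name nothing. For a concatenation $y$ of $\lambda$-bit strings, let $J_{e,y}$ be the additive function obtained as follows: for each string in $y$ that names a block, spread one unit of weight evenly over that block of cell $e$.

\paragraph{Randomness and records.} Choose a uniformly random cell $z\in[q]^n$. Independently for each cell $e$, choose a uniformly random map $x_e$ from roles to items of $e$ that uses every slot exactly once. Write $\omega=(x_e)_e$. For $1\leq d\leq n$, the depth-$d$ \emph{record} of $e$ is
\[
\Rec_d(e)=\big\{\big(w,\ \blk(x_e(\rho),\theta(w))\big):\ w\text{ has depth }d,\text{ and the home of role }\rho\text{ is $w$ or a descendant of }w\big\}.
\]
This is a set of at most $R_d$ pairs, and it does not say which role produced which pair. Let $\msg_d(e)\in\{0,1\}^{\lambda R_d}$ list the names of its blocks in the order of their slots, padded with strings that name nothing.

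\paragraph{Small valuations.} Fix a buyer $k$. For a cell $e$ with $e_k\neq z_k$, let $e^{(k)}$ be the cell obtained by changing coordinate $k$ to $z_k$. Buyer $k$ has a \emph{gadget} $(e,\tau)$ for every such cell $e$ and every test $\tau=(w^+,w^-,\gamma)$. Let $\tau$ have depth $d$, lower node $w$ and strength $\eta$. The \emph{true string} of the gadget is
\[
y^*=\msg_{d+1}(e^{(k)}).
\]
At each position $h$, label the plus group of $(k,\tau,h)$ with the bit $y^*_h$ and the minus group with $1-y_h^*$. Let $P_{h,b}$ be the union of the blocks $\blk(x_e(\rho),\max\{\gamma,\theta(w)\})$ over the probes $\rho$ of the group labeled $b$. For each $y\in\{0,1\}^{\lambda R_{d+1}}$, define the additive function
\[
f_{e,\tau,y}\;=\;\gamma\sum_h \mathbf 1_{P_{h,y_h}}\;+\;2\eta\, J_{e^{(k)},y}.
\]
In the first term, the block of each selected probe carries total weight exactly $\eta$. The small valuation of buyer $k$ is
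\begin{equation}\label{eq:small}
u_k(S)=\sum_{e:\,e_k=z_k}J_{e,\msg_1(e)}(S)\;+\sum_{\text{gadgets }(e,\tau)}\ \max_y f_{e,\tau,y}(S).
\end{equation}
It is XOS, with one clause for each way of choosing a string $y$ in every gadget. In any clause, the blocks of probes occupy distinct slots of cells with $e_k\neq z_k$, whereas all $J$-terms are supported on cells with $e_k=z_k$.

A gadget of depth $d$ has total weight at most $\lambda R_{d+1}^3+2R_{d+1}$, which is less than its number of probes. So the terms of~\eqref{eq:small} indexed by any one cell $e$ total at most $R_1$. By~\eqref{eq:sizes}, $u_k(S)\leq c/n^2$ for all $S$.

\paragraph{The large valuation.} For each level $\ell$, let $A_\ell=\blk(x_z(\rho_\ell),\theta(\ell))$, where $\rho_\ell$ is the target of $\ell$. The large valuation is additive, with value $\theta(\ell+1)/2$ for each item of $A_\ell$ and $0$ for items outside these blocks. Every $A_\ell$ is worth $c/2$, for a total of $Q=2^{L-1}c$.

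\paragraph{The distribution $\mathcal D$.} Choose a uniformly random buyer, independently of $(z,\omega)$, and give her the large valuation. Every other buyer $k$ has valuation $u_k$. The small buyers together can contribute at most $Q/n$, so $Q\leq\OPT\leq 2Q$.

\subsection{Proof}

The first lemma explains the shape of the tree. Rounding a level down to the start of its next node costs only a factor $2$, up to a small additive error, and yet $n$ such steps fit into $2^{O(n)}$ levels. Below, $\E_\ell$ is the average over all levels.

\begin{lemma}\label{lem:tree}
Let $0\leq s<n$. For each node $w$ of depth $s$, let $\psi_w:\Theta\to[0,1]$ be nondecreasing. Then
\[
\E_\ell\,\psi_{[\ell]_s}\big(\theta(\ell+1)\big)\;\leq\;2\,\E_\ell\,\psi_{[\ell]_s}\big(\theta([\ell]_{s+1})\big)+2^{-n}.
\]
\end{lemma}

\begin{proof}
Fix $w$. Each child of $w$ except the last is at most twice as large as its right neighbor $w'$, and its levels satisfy $\ell+1\leq\min w'$. The last child has one level. Hence
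\[
\sum_{\ell\in w}\psi_w(\theta(\ell+1))\leq 2\sum_{\ell\in w}\psi_w(\theta([\ell]_{s+1}))+1 .
\]
Sum over the at most $2^{4n}$ nodes $w$ and divide by $2^{5n}$.
\end{proof}

Next we bound what the seller learns from a set $T\subsetneq[n]$ of small buyers. Let $t=|T|$. A role is \emph{free} if it is a target or a probe of a buyer outside $T$. The \emph{class} of a role is its home if the home has depth at most $t$, and otherwise the ancestor of the home at depth $t$. A cell is a \emph{candidate} if it agrees with $z$ on all coordinates in $T$.

\begin{lemma}\label{lem:view}
There is a function of $(z,\omega)$, the \emph{view} of $T$, that determines $(z_k)_{k\in T}$ and $(u_k)_{k\in T}$. Conditioned on any value of the view, the following hold.
\begin{enumerate}
\item The cell $z$ is uniform among the candidates, and is independent of the items assigned to the free roles in all cells.
\item For each candidate $e$ and each node $w$ of depth at most $t$, there is a fixed collection of disjoint blocks of size $1/\theta(w)$ in $e$. The free roles of class $w$ are matched to these blocks uniformly at random. Given the matching, each receives an independent uniform item of its block.
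\end{enumerate}
\end{lemma}

\begin{proof}
Let $D(e)=|\{k\in T:e_k=z_k\}|$. Call a gadget $(e,\tau)$ of a buyer in $T$ \emph{hidden} if the depth of $\tau$ exceeds $D(e)$. Obtain $\omega'$ from $\omega$ as follows. For every hidden gadget $(e,\tau)$ and every position $h$ with $y_h^*=1$, exchange the items that $x_e$ assigns to the plus and minus groups at $h$, using a fixed pairing of their roles.

We claim that $\omega'$ is uniform and independent of $z$. An exchange in a gadget of depth $d$ involves homes of depths $d-1$ and $d$, one the parent of the other. These roles contribute in the same way to records of depth less than $d$, and do not contribute to records of depth more than $d$. So the exchange can alter only a record of depth $d$. Fix $z$, and let $\Psi_d$ perform all exchanges of depth $d$, as dictated by the current records of depth $d+1$. Since $\Psi_d$ preserves those records, it is an involution. Applying $\Psi_1,\ldots,\Psi_{n-1}$ in this order takes $\omega$ to $\omega'$. Thus $\omega\mapsto\omega'$ is a bijection for every $z$, which proves the claim.

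The records $\Rec_d(e)$ with $d\leq D(e)$ are the same in $\omega$ and $\omega'$, and so are the items of the free roles. Define the view to consist of
\begin{itemize}
\item the coordinates $(z_k)_{k\in T}$,
\item the records $\Rec_d(e)$, for all cells $e$ and all $1\leq d\leq D(e)$, and
\item the item that $\omega'$ assigns to each probe of each buyer in $T$, in every cell.
\end{itemize}

We check that the view determines $u_k$ for $k\in T$. If $e_k=z_k$ then $D(e)\geq1$, so the first sum in~\eqref{eq:small} is known. For a gadget $(e,\tau)$ of depth $d$, we need only the sets $P_{h,b}$. If the gadget is not hidden, its groups were not exchanged, and its true string is known because $d+1\leq D(e)+1=D(e^{(k)})$. If it is hidden, then by the definition of $\omega'$ the items labeled $0$ are those that $\omega'$ gives to the plus group, and the items labeled $1$ are those that it gives to the minus group.

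The view is a function of $(z_k)_{k\in T}$ and $\omega'$, so the claim gives the first property. For the second, let $e$ be a candidate, so that $D(e)=t$. Knowing $\Rec_1(e),\ldots,\Rec_t(e)$ is equivalent to knowing, for every slot, the class $w$ of its role and the block of size $1/\theta(w)$ that contains the role's item. (A slot that appears in no record has the root as its class, and its block is the whole slot.) The only other constraint that the view places on this cell of $\omega'$ is to fix the items of the roles that are not free. The uniform distribution under these constraints is the one stated.
\end{proof}

Now fix a deterministic informed mechanism. Its \emph{reference run} is its run on $(u_1,\ldots,u_n)$, where all buyers are small. For $0\leq t<n$, define two random variables at step $t+1$ of this run:
\begin{align*}
G_t&=\E_\ell\big[\text{fraction of $A_\ell$ offered at a price of at most }\theta(\ell+1)/2\big],\\
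K_t&=\E_\ell\big[\text{fraction of $A_\ell$ purchased in this step}\big].
\end{align*}
Since an item is sold at most once, $\sum_tK_t\leq1$. Our goal is to bound $\E[G_t]$ in terms of $\E[K_t]$.

The view of $T$ determines whether the first $t=|T|$ buyers of the reference run are those in $T$. If they are, it also determines the next buyer $i$ and her prices $p$. Fix such a set $T$ and such a view. Probabilities are conditioned on this view until we say otherwise.

For a candidate $e$ and a node $w$ of depth at most $t$, let $x$ be the item in $e$ of a free role of class $w$. Such a role exists, since every class contains a target or a probe of $i$. By Lemma~\ref{lem:view}, the law of $x$ does not depend on which role we take. Put
\[
\phi_{e,w}(\gamma)=\E\big[(1-p_x/\gamma)_+\big]\qquad(\gamma\in\Theta).
\]
This function is nondecreasing, is determined by the view, and satisfies
\begin{equation}\label{eq:soft}
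\tfrac12\Pr[p_x\leq\gamma/2]\;\leq\;\phi_{e,w}(\gamma)\;\leq\;\Pr[p_x<\gamma].
\end{equation}
Lemma~\ref{lem:view} also gives the following, with or without further conditioning on $z$:
\begin{equation}\label{eq:sub}
\text{for $\gamma\in\Theta$ with $\gamma\geq\theta(w)$, a uniform item of $\blk(x,\gamma)$ has the same law as $x$.}
\end{equation}
A candidate $e$ \emph{triggers} a test $(w^+,w^-,\gamma)$ if the test has depth at most $t$ and
\[
\phi_{e,w^+}(\gamma)>\phi_{e,w^-}(\gamma)+\delta .
\]

Let $f$ be a clause of $u_i$ that attains the value of the set that buyer $i$ purchases. As her purchase is optimal, $f$ maximizes the \emph{surplus} $\sum_j(f_j-p_j)_+$ among her clauses, and she buys every item $j$ with $f_j>p_j$. A test $\tau$ is \emph{unlocked} if $f$ uses the true string in some gadget $(e,\tau)$ with $e^{(i)}=z$.

\begin{lemma}\label{lem:unlock}
With probability at least $1-2\cdot2^{-n}$, every test that $z$ triggers is unlocked.
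\end{lemma}

\begin{proof}
Fix all coordinates of $z$ except $z_i$. This leaves a line of $q$ candidates, on which $z$ is uniform. The view determines which of them trigger a given test, so the probability that $z$ is the only one to do so is at most $1/q$. Hence, except with probability $2^{12n}/q=2^{-n}$, every test that $z$ triggers is triggered by another cell of the line. Condition on such a $z$. For each test $\tau$ that it triggers, let $e$ be the first such other cell. Then $(e,\tau)$ is a gadget of buyer $i$, and $e^{(i)}=z$.

Let $\tau=(w^+,w^-,\gamma)$ have depth $d$ and strength $\eta$, and let $r=R_{d+1}^2$. For a probe $\rho$ of this gadget, let $Y_\rho\in[0,1]$ be the average of $(1-p_j/\gamma)_+$ over its block. When a clause selects the group of $\rho$, this block contributes exactly $\eta Y_\rho$ to the surplus. Let $\Delta_h$ be the sum of $Y_\rho$ over the plus group at position $h$, minus the sum over the minus group.

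Because $d\leq t$, the two groups have classes $w^+$ and $w^-$. So~\eqref{eq:sub} gives $\E[\Delta_h]>\delta r$. Within a group, the blocks of Lemma~\ref{lem:view} are sampled without replacement, and the items are independent given these blocks. The variables $Y_\rho$ of a group therefore have nonpositive covariances, and their sum has variance at most $r/4$. Hence $\Delta_h$ has variance at most $r$, and Chebyshev's inequality gives
\[
\Pr[\Delta_h\leq 2]\leq\Pr[\Delta_h\leq\delta r/2]\leq \frac{4}{\delta^2r}=\frac{4n^6}{R_{d+1}^2}.
\]
A gadget has $\lambda R_{d+1}$ positions. By a union bound, $\Delta_h>2$ at all positions of all the chosen gadgets, except with probability $2^{12n}\cdot 4n^6\lambda/R_n\leq2^{-n}$.

Suppose that this holds, and that in one of these gadgets $f$ uses a string $y$ with $y_h\neq y_h^*$. Flip the bit $y_h$. This replaces the minus group at $h$ by the plus group, which raises the surplus in cell $e$ by $\eta\Delta_h>2\eta$. It also changes one $\lambda$-bit name in the term $2\eta J_{z,y}$, which lowers the surplus in cell $z$ by at most $2\eta$. This contradicts the optimality of $f$.
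\end{proof}

We now fix $z$ as well. Let $s$ be the largest depth of a strong test that $z$ triggers, or $0$ if there is none. Then $s\leq t$, and $s$ is the same for all levels. When a level $\ell$ is under discussion, we abbreviate
\[
\theta_d=\theta([\ell]_d)\quad(0\leq d\leq n),\qquad\qquad \phi_d=\phi_{z,[\ell]_d}\quad(0\leq d\leq t).
\]
The seller may still use knowledge from depths beyond $s$ to raise prices by amounts too small for a strong test to notice. The next lemma shows that the remaining tests make up for this.

\begin{lemma}\label{lem:cover}
For each level $\ell$ there is a $\gamma_\ell^*\in\Theta$, depending only on the view, $z$ and $\ell$, such that
\begin{enumerate}
\item $\phi_t(\gamma_\ell^*)\geq\phi_s(\theta_{s+1})-n\delta$, and
\item if every test that $z$ triggers is unlocked, then $f_j\geq\gamma_\ell^*$ for all $j\in A_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
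Call a number \emph{covered} if it has the second property. For $0\leq d<n$, the string $\msg_{d+1}(z)$ names a block of size $1/\theta_{d+1}$ that contains $A_\ell$. So $\theta_1$ is covered, by the first sum in~\eqref{eq:small}. Likewise,
\begin{equation}\label{eq:covered}
\text{if $z$ triggers a test of depth $d$ and strength $\eta$, then $2\eta\theta_{d+1}$ is covered.}
\end{equation}
In particular $\theta_{s+1}$ is covered, whether $s=0$ or $s>0$.

Let $\beta_d=\phi_s(\theta_{s+1})-(d-s)\delta$. For $d=s,\ldots,t$ we find a covered $\gamma_d\in\Theta$ with
\[
\gamma_d\leq\theta_{d+1}\qquad\text{and}\qquad\phi_d(\gamma_d)\geq\beta_d .
\]
Then $\gamma_\ell^*=\gamma_t$ proves the lemma. Start with $\gamma_s=\theta_{s+1}$.

Let $s<d\leq t$, and suppose that $\gamma_{d-1}$ has been found. The test $([\ell]_{d-1},[\ell]_d,\theta_d)$ is strong and has depth greater than $s$, so $z$ does not trigger it. Hence
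\[
\phi_d(\theta_d)\geq\phi_{d-1}(\theta_d)-\delta\geq\phi_{d-1}(\gamma_{d-1})-\delta\geq\beta_d .
\]
We may therefore let $\gamma_d$ be the least element of $\Theta\cap[\gamma_{d-1},\theta_d]$ with $\phi_d(\gamma_d)\geq\beta_d$. It remains to see that $\gamma_d$ is covered. This is immediate if $\gamma_d=\gamma_{d-1}$. Otherwise $\gamma=\gamma_d/2$ is at least $\gamma_{d-1}$, and minimality gives
\[
\phi_{d-1}(\gamma)\geq\beta_{d-1}=\beta_d+\delta>\phi_d(\gamma)+\delta .
\]
So $z$ triggers the test $([\ell]_{d-1},[\ell]_d,\gamma)$, whose strength is $\gamma/\theta_d$. By~\eqref{eq:covered}, the number $2\gamma\theta_{d+1}/\theta_d\geq\gamma_d$ is covered, and hence so is $\gamma_d$.
\end{proof}

\begin{lemma}\label{lem:step}
Without any conditioning, $\E[G_t]\leq4\,\E[K_t]+1/n$ for each $0\leq t<n$.
\end{lemma}

\begin{proof}
First keep the view and $z$ fixed. The target of level $\ell$ has class $[\ell]_t$, and $\theta(\ell)\geq\theta_t$. By~\eqref{eq:sub}, a uniform item of $A_\ell$ has the law that defines $\phi_t$. Therefore
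\begin{align*}
\E[G_t\mid\text{view},z]&\leq2\,\E_\ell\,\phi_t(\theta(\ell+1))\\
&\leq2\,\E_\ell\,\phi_s(\theta(\ell+1))+2n\delta\\
&\leq4\,\E_\ell\,\phi_s(\theta_{s+1})+2n\delta+2\cdot2^{-n}\\
&\leq4\,\E_\ell\,\phi_t(\gamma^*_\ell)+6n\delta+2\cdot2^{-n}.
\end{align*}
The first line is~\eqref{eq:soft}. The second holds because, for $s<d\leq t$, the test $([\ell]_d,[\ell]_{d-1},\theta(\ell+1))$ is strong and so is not triggered by $z$. The third is Lemma~\ref{lem:tree} with $\psi_w=\phi_{z,w}$, and the fourth is Lemma~\ref{lem:cover}.

By~\eqref{eq:soft}, the expected fraction of $A_\ell$ priced below $\gamma_\ell^*$ is at least $\phi_t(\gamma_\ell^*)$. By Lemma~\ref{lem:cover}, buyer $i$ purchases all of these items unless some test that $z$ triggers is not unlocked. Calling this last event $F$, we get
\[
\E_\ell\,\phi_t(\gamma_\ell^*)\leq\E[K_t\mid\text{view},z]+\Pr[F\mid\text{view},z].
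\]
Now average over $z$ and apply Lemma~\ref{lem:unlock}. Then average over the sets $T$ of size $t$ and the views for which $T$ is visited first; these events partition the probability space. The result is
\[
\E[G_t]\leq4\,\E[K_t]+6n^{-2}+10\cdot2^{-n}\leq4\,\E[K_t]+1/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informed}]
Run a deterministic informed mechanism on a profile drawn from $\mathcal D$. Up to and including the moment at which the large buyer is offered her prices, this run coincides with the reference run. Her identity is independent of $(z,\omega)$, so given $(z,\omega)$ she is visited at a uniformly random step. If this is step $t+1$, she obtains value at most $QG_t$. By Lemma~\ref{lem:step} and $\sum_tK_t\leq1$, the expected welfare is at most
\[
\frac Qn\sum_{t=0}^{n-1}\E[G_t]+\frac Qn\leq\frac{6Q}n,
\]
where the term $Q/n$ accounts for the small buyers. Apply Lemma~\ref{lem:product} with $H=2Q$, $\mu=6Q/n$ and $N=\lceil Cn^2/3\rceil$. This is allowed because $Nm_0\leq Cn^2m_0\leq C\cdot2^{2^{8n}}\leq m$. A sum of XOS profiles is XOS, and the factor lost is at least $Q/(4\mu)=n/24$.
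\end{proof}

Rubinstein and Singla~\cite[Theorem~1.2]{RS26} give a universally truthful online mechanism whose expected welfare is $\Omega(\OPT/\log\log m)$ on every XOS profile, when the buyers arrive in uniformly random order. It mixes an item-pricing branch, which learns its prices from earlier buyers, with a grand-bundle branch. In our terms it is an informed posted-price interpolation mechanism with an empty first phase. So for each fixed $\epsilon>0$ and all $C\leq m^{1-\epsilon}$, the best approximation ratio in this class for XOS buyers is $\Theta(\log\log m)$.

With Observation~\ref{obs:poa}, the theorem answers the question of~\cite{BMW16} under its broader reading too.

\begin{corollary}
For XOS buyers, every a priori learnable informed posted-price interpolation mechanism has price of anarchy and price of stability $\Omega(\log\log m)$, under any solution concept that always exists. An informed posted-price interpolation mechanism for which either quantity is bounded by a constant, for all numbers of buyers, has communication $\Omega(m)$.
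\end{corollary}

\begin{thebibliography}{DMSW15}

\bibitem[AKS21]{AKS21} S.~Assadi, T.~Kesselheim, and S.~Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In \emph{SODA}, 2021. arXiv:2010.01420.

\bibitem[AS19]{AS19} S.~Assadi and S.~Singla. Improved truthful mechanisms for combinatorial auctions with submodular bidders. In \emph{FOCS}, 2019.

\bibitem[BBDS11]{BBDS11} M.~Babaioff, L.~Blumrosen, S.~Dughmi, and Y.~Singer. Posting prices with unknown distributions. In \emph{ICS}, 2011.

\bibitem[BMW16]{BMW16} M.~Braverman, J.~Mao, and S.~M. Weinberg. Interpolating between truthful and non-truthful mechanisms for combinatorial auctions. In \emph{SODA}, 2016. arXiv:1511.02831.

\bibitem[DMSW15]{DMSW15} N.~Devanur, J.~Morgenstern, V.~Syrgkanis, and S.~M. Weinberg. Simple auctions with simple strategies. In \emph{EC}, 2015.

\bibitem[DNS06]{DNS06} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. In \emph{STOC}, 2006.

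\bibitem[Dob16]{Dob16} S.~Dobzinski. Breaking the logarithmic barrier for truthful combinatorial auctions with submodular bidders. In \emph{STOC}, 2016.

\bibitem[Dru12]{Dru12} A.~Drucker. Improved direct product theorems for randomized query complexity. \emph{Computational Complexity}, 21, 2012.

\bibitem[Dyn63]{Dyn63} E.~B. Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Mathematics Doklady}, 4, 1963.

\bibitem[FGL15]{FGL15} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem[KV12]{KV12} P.~Krysta and B.~V\"ocking. Online mechanism design (randomized rounding on the fly). In \emph{ICALP}, 2012.

\bibitem[NRS94]{NRS94} N.~Nisan, S.~Rudich, and M.~Saks. Products and help bits in decision trees. In \emph{FOCS}, 1994.

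\bibitem[RS26]{RS26} A.~Rubinstein and S.~Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proof from Section~\ref{sec:prelim}}\label{app:product}

\noindent\textbf{Proof overview:} Independent copies of $\mathcal D$ remain independent given everything that the seller observes. As in~\cite{NRS94,Dru12}, this bounds an exponential moment of the total welfare, and the moment bound pays for a maximum over all transcripts.

\begin{proof}[Proof of Lemma~\ref{lem:product}]
First consider one copy of $\mathcal D$. A \emph{history} lists the buyers visited so far, their prices, and the resulting observations. For a history $h$ that is consistent with some profile in the support, let
\[
\Phi(h)=\sup\ \E\big[2^{W/H}\ \big|\ \text{the profile is consistent with }h\big].
\]
Here $W$ is the final welfare, and the supremum is over all deterministic ways to continue from $h$ within the class $\mathcal C$. Since $2^a\leq1+a$ on $[0,1]$, the empty history has $\Phi\leq1+\mu/H$. Moreover, suppose that any choice of next buyer and prices extends $h$ to a random history $h'$. Then $\E[\Phi(h')\mid h]\leq\Phi(h)$, because a continuation from $h$ may begin with that choice.

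Now run a deterministic mechanism in $\mathcal C$ on the sum of $N$ independent profiles from $\mathcal D$. A buyer takes exactly those left-over items that are offered at price $0$, so these items carry neither information nor welfare. Her utility is a sum over the copies, and lexicographic tie-breaking acts on each copy separately. Hence her purchase in a copy depends only on her valuation and the prices in that copy. In the informed class, observing her valuation is the same as observing its restriction to each copy.

A history of the whole run thus splits into histories $h_1,\ldots,h_N$, and it occurs exactly when the $a$-th profile is consistent with $h_a$ for every $a$. Given the history, the copies are therefore independent, and the next buyer and prices are fixed. It follows that $\prod_a\Phi(h_a)$ is a supermartingale. At the end of the run it equals the conditional expectation of $2^{W/H}$, where $W$ is now the total welfare. So
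\begin{equation}\label{eq:moment}
\E\big[2^{W/H}\big]\leq(1+\mu/H)^N.
\end{equation}

Fix the coins of the interpolation mechanism. Let $\mathcal F$ contain the at most $2^{nC}$ posted-price mechanisms that phase one can select. Add to $\mathcal F$, for each buyer $i$, a mechanism that begins by offering her all items at price $0$. The best of these $n$ mechanisms has welfare at least $\max_iv_i([m])$, and so does at least as well as any grand-bundle auction. We have $|\mathcal F|\leq2^{nC}+n\leq2^{2nC}$. Writing $W_M$ for the welfare of mechanism $M$, Jensen's inequality and~\eqref{eq:moment} give
\[
\E\Big[\max_{M\in\mathcal F}W_M\Big]\leq H\log\sum_{M\in\mathcal F}\E\big[2^{W_M/H}\big]\leq2nCH+NH\log(1+\mu/H)\leq4N\mu .
\]
This still holds after averaging over the coins. The expected optimal welfare of the sum is $N\,\E_{\mathcal D}[\OPT]$, so the mechanism loses the stated factor on some profile in the support.
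\end{proof}

\section{A Matching Upper Bound for Section~\ref{sec:adaptive}}\label{app:upper}

The mechanism below allocates the most valuable items through phase one. It offers the rest to successive groups of buyers at geometrically decreasing prices, a standard device in single-item pricing (see, e.g.,~\cite{BBDS11}). The guarantee concerns the approximation ratio only, and we make no claim about its equilibria.

\begin{proposition}
Let $k\in[m]$, and let $\alpha\geq2$ be an integer with $\alpha^\alpha\geq2m/k$. For additive buyers with item values in $\{1,\ldots,m\}$, there is a randomized interpolation mechanism with communication $2k\lceil\log m\rceil$ and approximation ratio $2\alpha$ whose second phase fixes the order and all item prices in advance.
\end{proposition}

\begin{proof}
Each buyer reports her $k$ most valuable items and her values for them. The seller ranks the reported items by their highest reported value and selects the top $k$. Let $V$ be the highest reported value of the last selected item. Every buyer's $k$-th largest value is at most $V$, so every unreported value is at most $V$. Thus the seller knows a highest-value buyer for each selected item, no buyer values an unselected item above $V$, and $\OPT\geq kV$.

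Each selected item has price $0$ for its highest-value buyer and price $\infty$ for the others. Every buyer independently draws a uniform rank in $[\alpha]$, and the buyers are visited by increasing rank. A buyer of rank $a$ is offered every remaining unselected item at price $V\alpha^{-a}$.

Consider an unselected item whose highest value $v$ lies in $(V\alpha^{-a},V\alpha^{1-a}]$ for some $a\in[\alpha]$, and let buyer $i$ have this value. Fix the ranks of the other buyers. If one of them has rank at most $a$ and can afford the item, it is sold at a price of at least $V\alpha^{-a}\geq v/\alpha$. Otherwise buyer $i$ obtains it whenever her rank is $a$, which has probability $1/\alpha$. In both cases the item contributes at least $v/\alpha$ in expectation. The unselected items not covered by this argument contribute at most $mV\alpha^{-\alpha}\leq kV/2\leq\OPT/2$ to the optimum. So the expected welfare is at least $\OPT/(2\alpha)$.
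\end{proof}

For $2\lceil\log m\rceil\leq C\leq m/\log m$, take $k=\lfloor C/(2\lceil\log m\rceil)\rfloor$. Then $m/k=O((m/C)^2)$, and the ratio is $O(\log(m/C)/\log\log(m/C))$, which matches Theorem~\ref{thm:adaptive}.

\end{document}
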